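# A SHORT PROOF OF THE CONVERGENCE RATE OF SIGNAL COMPRESSION IN THE FUNCTION-ON-FUNCTION ADDITIVE MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short proof of the convergence theorem of Qi and Luo (2019) for their two-step estimator in the nonlinear function-on-function additive model. The theorem concerns a bounded predictor curve, a twice continuously differentiable regression function, polynomially decaying signal eigenvalues and prescribed tuning parameters. We treat the first step as a truncated singular value decomposition of a ridge estimator, and control the second by evaluating its criterion at one competitor. The proof needs no spacing between eigenvalues and only a second moment of the noise. Two points left implicit in the original statement are made explicit: the scale of the estimated eigenfunctions, and a condition on the intercept. That condition is necessary and sufficient for the prediction bound, and holds when the intercept has a square-integrable second derivative.

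*Key words and phrases:* Additive model, function-on-function regression, generalized eigenvalue problem, prediction error, reduced rank regression, signal compression.

## 1. Introduction

Additive models are a common way to relax linearity in regression with functional data. Müller, Wu and Yao (2013), McLean et al. (2014) and Wang and Ruppert (2015) studied them for a scalar response. For a functional response, Scheipl, Staicu and Greven (2015), Reimherr, Sriperumbudur and Taoufik (2018) and Qi and Luo (2019) considered the model

$$Y(t)=\mu(t)+\int_0^1F(X(s),s,t)\,ds+\varepsilon(t),\qquad a\le t\le b. \tag{1.1}$$

Qi and Luo (2019) fit an expansion $\sum_{k=1}^K G_k(x,s)\phi_k(t)$ in two steps, extending the signal compression method of Luo and Qi (2017). A penalized generalized eigenvalue problem gives the $G_k$'s, and penalized least squares then gives $\mu$ and the $\phi_k$'s. Their main result, Theorem 3, gives a rate for the estimation and prediction errors. Its hypotheses include a lower bound on the spacing of eigenvalues, of the kind used by Hall and Horowitz (2007) to control eigenfunctions one at a time. The original proof is in an online supplement, which we have not consulted and do not use.

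In this paper, we prove that theorem without comparing any estimated eigenfunction with a population eigenfunction. The idea is to use the denominator of the eigenvalue problem as an inner product. The first step is then the best rank-$K$ approximation of a ridge estimator, and the triangle inequality bounds its error. The second step moves this approximation by only $O_p(n^{-1/4})$. Chebyshev's inequality is the only probabilistic tool.

Several ingredients are known. Reduced rank regression (Izenman (1975)) was combined with a ridge penalty by Mukherjee and Zhu (2011). Its solution in Hilbert spaces, through a truncated singular value decomposition or a generalized eigenvalue problem, is given by Kostic et al. (2022) and Turri et al. (2023). The closest error bounds we know are those of Brogat-Motte et al. (2022) for a projected kernel ridge estimator, which require a lower bound on an eigenvalue but no spacing. Working with reconstruction error in place of eigenvectors is advocated by Reiß and Wahl (2020). Writing an additive model as a linear model in a Hilbert space of functions is standard, as in Wang and Ruppert (2015), and so is our bound for the ridge estimator.

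These reduced rank results do not cover the second step of Qi and Luo. That step drops the ridge penalty and imposes a roughness penalty in $t$, so it could inflate the norm on which prediction bounds rely. Our contribution is a short argument showing that it does not.

Section 2 defines the estimator and states the results, and Section 3 treats several predictor curves. Section 4 is a discussion. Complete proofs are in the Supplementary Materials, included below.

## 2. Convergence with One Functional Predictor

In (1.1), $X$ is a jointly measurable process, $\mu\in L^2[a,b]$, and $\varepsilon$ is a mean zero random element of $L^2[a,b]$ independent of $X$. We observe independent copies $(X_l,Y_l)$, $1\le l\le n$. A bar denotes an average over $l$.

### 2.1. The signal function

The signal function is $S(t)=\int_0^1F(X(s),s,t)\,ds$. We assume $\mathrm E\,S(t)=0$, which follows from the centering convention of Qi and Luo (2019). Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of the covariance operator of $S$, and let $\Pi$ be the orthogonal projection in $L^2[a,b]$ onto its first $K$ eigenfunctions. Then

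$$\mathrm E\|S-\Pi S\|_{L^2}^2=\tau_K:=\sum_{k>K}\sigma_k^2,\qquad \mathrm E\langle S,u\rangle_{L^2}^2\ge\sigma_K^2 \tag{2.1}$$

for every unit vector $u$ in the range of $\Pi$.

### 2.2. Estimation of $G_k(x,s)$

Let $\mathcal H$ be the Sobolev space of order two on $[0,1]^2$, with norm

$$\|G\|^2=\|G\|_{L^2}^2+\|\partial_{xx}G\|_{L^2}^2+\|\partial_{xs}G\|_{L^2}^2+\|\partial_{ss}G\|_{L^2}^2$$

and inner product $\langle\cdot,\cdot\rangle$. For $G,G'\in\mathcal H$, put

$$r_l(G)=\int_0^1G(X_l(s),s)\,ds-\mathrm E\int_0^1G(X(s),s)\,ds,\qquad \Sigma(G,G')=\mathrm E\{r_1(G)r_1(G')\},$$

$$\widehat\Sigma(G,G')=\frac1n\sum_{l=1}^n\{r_l(G)-\bar r(G)\}\{r_l(G')-\bar r(G')\},\qquad Q(G,G')=\widehat\Sigma(G,G')+\lambda\langle G,G'\rangle,$$

$$\widehat\Lambda(G,G)=\int_a^b\Big[\frac1n\sum_{l=1}^n\{r_l(G)-\bar r(G)\}\{Y_l(t)-\bar Y(t)\}\Big]^2dt .$$

For $k=1,\dots,K$ in turn, $\widehat G_k$ solves

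$$\max_{G\ne0}\ \frac{\widehat\Lambda(G,G)}{Q(G,G)}\quad\text{subject to}\quad Q(\widehat G_{k'},G)=0,\quad k'<k. \tag{2.2}$$

This is problem (2.14) of Qi and Luo (2019). It does not fix the scale of $\widehat G_k$, which matters in the second step. We allow any scale with

$$Q(\widehat G_k,\widehat G_k)\ge1. \tag{2.3}$$

This covers both sample versions of their population constraint $\Sigma(G_k,G_k)=1$, namely $\widehat\Sigma(\widehat G_k,\widehat G_k)=1$ and $Q(\widehat G_k,\widehat G_k)=1$. Section S.3 shows that Theorem 1 below also holds for unit Sobolev norm or unit $L^2$ norm.

### 2.3. Estimation of $\mu(t)$ and $\phi_k(t)$

The estimates $\widehat\mu,\widehat\phi_1,\dots,\widehat\phi_K$ minimize

$$\frac1n\sum_{l=1}^n\Big\|Y_l-v_0-\sum_{k=1}^K\{r_l(\widehat G_k)-\bar r(\widehat G_k)\}v_k\Big\|_{L^2}^2+\kappa\sum_{k=0}^K\|v_k''\|_{L^2}^2 \tag{2.4}$$

over functions $v_0,\dots,v_K$ with square-integrable second derivatives. If (2.2) or (2.4) has several solutions, any measurable choice is allowed. Set

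$$\widehat F(x,s,t)=\sum_{k=1}^K\Big\{\widehat G_k(x,s)-\frac1n\sum_{l=1}^n\widehat G_k(X_l(s),s)\Big\}\widehat\phi_k(t).$$

For an independent copy $(X_{\rm new},Y_{\rm new})$, the prediction is $Y_{\rm pred}(t)=\widehat\mu(t)+\int_0^1\widehat F(X_{\rm new}(s),s,t)\,ds$.

For $f\in L^2[a,b]$, let $Tf$ minimize $\|f-v\|_{L^2}^2+\kappa\|v''\|_{L^2}^2$. The pair $(Tf,\kappa^{1/2}(Tf)'')$ is the orthogonal projection of $(f,0)$ onto the closed subspace $\{(v,\kappa^{1/2}v'')\}$ of $L^2\times L^2$. Hence $T$ is a linear contraction. The smoothing bias of the intercept is $\beta_n=\|\mu-T\mu\|_{L^2}$. Taking $v=\mu$ as a competitor gives

$$\beta_n^2\le\kappa\|\mu''\|_{L^2}^2\quad\text{if }\mu''\in L^2[a,b]. \tag{2.5}$$

### 2.4. Asymptotic theory

The estimation error and the excess prediction error are

$$\mathcal E_n=\frac1n\sum_{l=1}^n\Big\|\int_0^1\{\widehat F(X_l(s),s,\cdot)-F(X_l(s),s,\cdot)\}\,ds\Big\|_{L^2}^2,$$

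$$\mathcal P_n=\mathrm E\big\{\|Y_{\rm pred}-Y_{\rm new}\|_{L^2}^2\,\big|\,(X_l,Y_l)_{l\le n}\big\}-\mathrm E\|\varepsilon\|_{L^2}^2 .$$

**Condition 1.** *For some $\theta>1$ and $C>1$, $C^{-1}k^{-\theta}\le\sigma_k^2\le Ck^{-\theta}$ for all $k\ge1$.*

**Condition 2.** *$F$ is twice continuously differentiable on $[0,1]^2\times[a,b]$, $X$ takes values in $[0,1]$, and $\mathrm E\|\varepsilon\|_{L^2}^2<\infty$. The scale satisfies (2.3), and $\lambda=C_\lambda n^{-1/2}$ and $\kappa=C_\kappa n^{-1/2}$ for positive constants $C_\lambda,C_\kappa$.*

**Theorem 1.** *Assume Conditions 1 and 2. Let $K$ be $C_Kn^{1/\{2(3\theta+2)\}}$ rounded to a positive integer, where $C_K>0$, and put $\rho_n=n^{-(\theta-1)/\{2(3\theta+2)\}}$. For each $0<\epsilon<1$ there are constants $D_1,D_2$, not depending on $n$, such that for every $n$, with probability at least $1-\epsilon$,*

$$\mathcal E_n\le D_1\rho_n,\qquad 0\le\mathcal P_n\le D_2\rho_n+2\beta_n^2. \tag{2.6}$$

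*The term $2\beta_n^2$ can be removed, by enlarging $D_2$, if and only if $\beta_n^2=O(\rho_n)$. In particular, it can be removed if $\mu''\in L^2[a,b]$.*

With that term removed, (2.6) is the conclusion (2.19)–(2.20) of Theorem 3 in Qi and Luo (2019). They also assume $\sigma_k^2-\sigma_{k+1}^2\ge C^{-1}k^{-\theta-1}$ and $\mathrm E\|\varepsilon\|_{L^2}^4<\infty$, and we need neither.

Their statement lists no condition on $\mu$, although the penalty on $v_0''$ suggests that $\mu''\in L^2$ is intended. Some condition is unavoidable: Section S.3 shows that the upper prediction bound fails for some continuous $\mu$. Theorem 1 gives the estimation bound and the lower prediction bound for every intercept. It gives the upper prediction bound for every intercept for which that bound is true.

Theorem 1 follows from a bound that assumes no particular decay of the eigenvalues.

**Theorem 2.** *Assume Condition 2, and let $K=K_n$ be nonrandom with $n^{1/2}\sigma_K^2\to\infty$. Then $\mathcal P_n\ge0$, and*

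$$\mathcal E_n\le2\tau_K+O_p(n^{-1/2}),\qquad \tfrac12\beta_n^2-O_p(n^{-1})\le\mathcal P_n\le2\tau_K+2\beta_n^2+O_p(n^{-1/2}).$$

## 3. Convergence with Multiple Functional Predictors

Now let $S(t)=\sum_{j=1}^p\int_0^1F_j(X_j(s),s,t)\,ds$, where $X_1,\dots,X_p$ denote the predictor curves. The estimator of Qi and Luo (2019, Sec. 3) replaces $\mathcal H$ by $\mathcal H^p$, with $\|\mathbf G\|^2=\sum_j\|G_j\|^2$. The integrals over $s$ in $r_l$, in the fitted signal and in the prediction are summed over $j$.

**Theorem 3.** *For fixed $p$, Theorems 1 and 2 hold for this estimator when the requirements on $F$ and $X$ in Condition 2 are imposed on every $F_j$ and $X_j$.*

## 4. Discussion

The rate $\rho_n$ is the order of the truncation error $\tau_K$, and Theorem 2 permits more components than Theorem 1 uses. Assume Conditions 1 and 2 and $\mu''\in L^2$. If $K\asymp n^\gamma$ with $0<\gamma<1/(2\theta)$, then both errors are $O_p(n^{-\gamma(\theta-1)})$. This improves on $\rho_n$ when $\gamma>1/\{2(3\theta+2)\}$.

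We do not claim that these rates are optimal. Like the original theorem, they concern fully observed curves and exact solutions of (2.2) and (2.4). They do not account for spline approximation or cross-validation.

## Supplementary Materials

We use two textbook results.

*Sobolev embedding* (Adams and Fournier (2003, Thms. 4.12 and 5.2)). $\mathcal H$ is a separable Hilbert space of continuous functions, and $\sup|G|\le c\|G\|$ for a constant $c$.

*Singular value decomposition* (Eckart and Young (1936); Hsing and Eubank (2015, Chap. 4)). Let $W$ be a finite-rank operator between Hilbert spaces, with singular values $d_1\ge d_2\ge\cdots\ge0$.

- **(a)** Successive orthogonal maximizers of $\|W^*G\|^2/\|G\|^2$ are eigenvectors of $WW^*$ with eigenvalues $d_1^2,d_2^2,\dots$.
- **(b)** $d_K$ is at least the minimum of $\|Wu\|$ over the unit vectors of any $K$-dimensional subspace.
- **(c)** The first $K$ terms of a singular value decomposition give a best approximation to $W$, in Hilbert–Schmidt norm, among operators of rank at most $K$.

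### S.1. Proof of Theorem 2

*Notation.* For $B\in\{\Sigma,\widehat\Sigma,Q\}$, write $\|G\|_B^2=B(G,G)$. The form $Q$ is an inner product on $\mathcal H$ equivalent to the original one, and $\|G\|\le\lambda^{-1/2}\|G\|_Q$.

We view a function $A(x,s,t)$ as a curve $t\mapsto A_t\in\mathcal H$, and put $\|A\|^2=\int_a^b\|A_t\|^2dt$ and $\|A\|_B^2=\int_a^b\|A_t\|_B^2dt$. We also view $A$ as the operator $u\mapsto\int_a^bA_tu(t)\,dt$ on $L^2[a,b]$. Then $\|A\|$ and $\|A\|_Q$ are its Hilbert–Schmidt norms for the two inner products. Each bounds the corresponding operator norm, and neither increases when $A$ is composed with an orthogonal projection of $L^2[a,b]$.

**Step 1: linear form of the model.** By the Sobolev embedding and the Riesz theorem, $r_l(G)=\langle Z_l,G\rangle$ for i.i.d. mean zero $Z_l\in\mathcal H$ with $\|Z_l\|\le2c$. The smoothness of $F$ and $\mathrm ES=0$ give

$$S_l(t)=\langle Z_l,F_t\rangle,\qquad \|F\|<\infty,\qquad |S_l''(t)|\le M:=\sup|\partial_{tt}F|. \tag{S1}$$

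Let

$$N_t=\frac1n\sum_l(Z_l-\bar Z)\varepsilon_l(t),\qquad \Delta=\sup_{\|G\|\le1}|Q(G,G)-\Sigma(G,G)|.$$

An average of $n$ i.i.d. centered square-integrable elements of a Hilbert space has expected squared norm $O(n^{-1})$. Apply this to $Z_l$, $S_l$, $\varepsilon_l$, $Z_l\varepsilon_l(\cdot)$ and, in Hilbert–Schmidt norm, $Z_l\otimes Z_l-\mathrm E(Z_l\otimes Z_l)$. Since $\lambda=O(n^{-1/2})$, Chebyshev's inequality gives

$$\|\bar Z\|+\|\bar S\|_{L^2}+\|\bar\varepsilon\|_{L^2}+\|N\|+\Delta=O_p(n^{-1/2}). \tag{S2}$$

By the definition of $\Delta$, for every curve or single element $A$,

$$\big|\,\|A\|_Q-\|A\|_\Sigma\big|\le\Delta^{1/2}\|A\|. \tag{S3}$$

**Step 2: the ridge estimator.** Define $W_t\in\mathcal H$ by requiring, for all $G\in\mathcal H$,

$$Q(W_t,G)=\frac1n\sum_l\langle Z_l-\bar Z,G\rangle\{Y_l(t)-\bar Y(t)\}=\widehat\Sigma(F_t,G)+\langle N_t,G\rangle. \tag{S4}$$

Then $Q(W_t-F_t,G)=\langle N_t-\lambda F_t,G\rangle$. Taking $G=W_t-F_t$ yields

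$$\|W-F\|_Q\le\lambda^{-1/2}\|N-\lambda F\|=O_p(n^{-1/4}),\qquad \|W\|\le\|F\|+\lambda^{-1/2}\|W-F\|_Q=O_p(1). \tag{S5}$$

**Step 3: the eigenvalue problem.** The operator $W:L^2[a,b]\to(\mathcal H,Q)$ has rank at most $n$. Let $d_k$ be its singular values, and put

$$\eta=\|W-F\|_Q+\Delta^{1/2}\|F\|=O_p(n^{-1/4}).$$

For a unit vector $u$ in the range of $\Pi$, (S3) and (2.1) give $\|Wu\|_Q\ge\|Fu\|_\Sigma-\eta\ge\sigma_K-\eta$. Hence $d_K\ge\sigma_K-\eta$ by (b). As $n^{1/4}\sigma_K\to\infty$, the event

$$d_K>2\lambda^{1/2}\|W\|$$

has probability tending to one. It is enough to prove the $O_p$ bounds on this event.

By (S4), $\widehat\Lambda(G,G)=\int_a^bQ(W_t,G)^2dt=\|W^*G\|_{L^2}^2$. So by (a), the $Q$-orthonormal functions $g_k=\widehat G_k/\|\widehat G_k\|_Q$ are leading left singular vectors of $W$. That is, the $u_k=W^*g_k/d_k$ are orthonormal and $Wu_k=d_kg_k$. Let $V={\rm span}(g_1,\dots,g_K)$ and

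$$\widetilde W_t=\sum_{k=1}^Kd_ku_k(t)g_k=\sum_{k=1}^KQ(W_t,g_k)g_k .$$

Since $W\Pi$ has rank at most $K$, (c), (S3) and (2.1) give

$$\|W-\widetilde W\|_Q\le\|W(I-\Pi)\|_Q\le\|F(I-\Pi)\|_\Sigma+\eta=\tau_K^{1/2}+\eta. \tag{S6}$$

The operator $\widetilde W$ is $W$ composed with the projection onto ${\rm span}(u_1,\dots,u_K)$, so $\|\widetilde W\|\le\|W\|$. Moreover, $\sum_kc_kg_k=W(\sum_kc_ku_k/d_k)$ for any scalars $c_k$. Therefore

$$\|G\|\le\frac{\|W\|}{d_K}\|G\|_Q\le\frac{\|G\|_Q}{2\lambda^{1/2}}\qquad\text{for all }G\in V. \tag{S7}$$

**Step 4: the least squares problem.** Given $v_1,\dots,v_K$, put $A_t=\sum_kv_k(t)\widehat G_k$. As $A_t\in V$, we have $Q(W_t,A_t)=Q(\widetilde W_t,A_t)$. Expand the square in (2.4), using (S4), $\sum_l(Z_l-\bar Z)=0$ and $\|A\|_{\widehat\Sigma}^2=\|A\|_Q^2-\lambda\|A\|^2$. Up to a term free of $v_0,\dots,v_K$, the criterion equals

$$\Big\{\|\bar Y-v_0\|_{L^2}^2+\kappa\|v_0''\|_{L^2}^2\Big\}+\Big\{\|A-\widetilde W\|_Q^2-\lambda\|A\|^2+\kappa\sum_{k=1}^K\|v_k''\|_{L^2}^2\Big\}.$$

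Thus $\widehat\mu=T\bar Y$, and the $\widehat\phi_k$ minimize the second bracket. Write $\widehat A_t=\sum_k\widehat\phi_k(t)\widehat G_k$.

As a competitor take $v_k=w_k/\|\widehat G_k\|_Q$, where

$$w_k(t)=\widehat\Sigma(F_t,g_k)=\frac1n\sum_l\langle Z_l-\bar Z,g_k\rangle S_l(t).$$

For this choice, (S4) gives $\widetilde W_t-A_t=\sum_k\langle N_t,g_k\rangle g_k$. By the Cauchy–Schwarz inequality, the linear functionals

$$G\mapsto\langle N_t,G\rangle\qquad\text{and}\qquad G\mapsto\frac1n\sum_l\langle Z_l-\bar Z,G\rangle S_l''(t)$$

have norms at most $\lambda^{-1/2}\|N_t\|$ and $M$ on $(\mathcal H,Q)$. Bessel's inequality then gives

$$\sum_k\langle N_t,g_k\rangle^2\le\lambda^{-1}\|N_t\|^2,\qquad \sum_kw_k''(t)^2\le M^2.$$

Together with (2.3), this shows that the second bracket at the competitor is at most

$$\xi:=\lambda^{-1}\|N\|^2+\kappa(b-a)M^2=O_p(n^{-1/2}).$$

Minimality, followed by (S7) applied to $\widehat A_t-\widetilde W_t\in V$, yields

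$$\begin{aligned}\|\widehat A-\widetilde W\|_Q^2\le\xi+\lambda\|\widehat A\|^2&\le\xi+2\lambda\|\widetilde W\|^2+2\lambda\|\widehat A-\widetilde W\|^2\\&\le\xi+2\lambda\|W\|^2+\tfrac12\|\widehat A-\widetilde W\|_Q^2 .\end{aligned}$$

Moving the last term to the left, we obtain

$$\|\widehat A-\widetilde W\|_Q=O_p(n^{-1/4}),\qquad \|\widehat A\|\le\|W\|+\lambda^{-1/2}\|\widehat A-\widetilde W\|_Q=O_p(1). \tag{S8}$$

**Step 5: the two errors.** By (S5), (S6), (S8) and the triangle inequality,

$$\|\widehat A-F\|_Q\le\tau_K^{1/2}+O_p(n^{-1/4}).$$

The same bound holds for the smaller quantity $\|\widehat A-F\|_{\widehat\Sigma}$. It also holds for $\|\widehat A-F\|_\Sigma$, by (S3) and $\|\widehat A\|=O_p(1)$. The squares of both are therefore at most $2\tau_K+O_p(n^{-1/2})$.

The error of the $l$th fitted signal is $\langle Z_l-\bar Z,\widehat A_t-F_t\rangle-\bar S(t)$. Hence

$$\mathcal E_n=\|\widehat A-F\|_{\widehat\Sigma}^2+\|\bar S\|_{L^2}^2\le2\tau_K+O_p(n^{-1/2}).$$

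For the new observation,

$$Y_{\rm pred}(t)-Y_{\rm new}(t)=\langle Z_{\rm new},\widehat A_t-F_t\rangle+h(t)-\varepsilon_{\rm new}(t),\qquad h(t)=\widehat\mu(t)-\mu(t)-\langle\bar Z,\widehat A_t\rangle .$$

Given the sample, $Z_{\rm new}$ and $\varepsilon_{\rm new}$ are independent and centered. So, for every sample,

$$\mathcal P_n=\|\widehat A-F\|_\Sigma^2+\|h\|_{L^2}^2\ge0 .$$

Finally, $h=(T\mu-\mu)+T(\bar S+\bar\varepsilon)-\langle\bar Z,\widehat A_\cdot\rangle$. Since $T$ is a contraction, (S2) and (S8) give $\|h\|_{L^2}=\beta_n+O_p(n^{-1/2})$. Both bounds on $\mathcal P_n$ follow. ∎

### S.2. Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Here $n^{1/2}\asymp K^{3\theta+2}$. Condition 1 gives

$$n^{1/2}\sigma_K^2\asymp K^{2\theta+2}\to\infty,\qquad \tau_K\le\frac{CK^{1-\theta}}{\theta-1}=O(\rho_n).$$

Also $n^{-1/2}\le\rho_n$. Theorem 2 therefore gives (2.6), with probability at least $1-\epsilon$, for all large $n$. For each of the finitely many remaining $n$, the errors are finite random variables, so enlarging $D_1$ and $D_2$ covers those $n$ too.

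If $\beta_n^2=O(\rho_n)$, the term $2\beta_n^2$ is absorbed into $D_2\rho_n$. By (2.5), this is the case when $\mu''\in L^2$.

Conversely, suppose that $\mathcal P_n\le D_2\rho_n$ with probability at least $1-\epsilon$ for all $n$. By Theorem 2, for some $D$ and all large $n$, we have $\beta_n^2\le2\mathcal P_n+D/n$ with probability greater than $\epsilon$. The two events intersect and $\beta_n$ is nonrandom, so $\beta_n^2=O(\rho_n)$. ∎

*Proof of Theorem 3.* The form of the model entered only through the boundedness of $Z_l$ and (S1). These hold in $\mathcal H^p$, with $\|Z_l\|\le2c\sqrt p$, $F_t=(F_j(\cdot,\cdot,t))_{j\le p}$ and $M=\sum_j\sup|\partial_{tt}F_j|$. ∎

### S.3. The scale and the intercept

The proofs above do not use this section.

*Other scales.* In Theorem 1, replace (2.3) by $\|\widehat G_k\|\ge1$, which covers unit Sobolev norm and unit $L^2$ norm. The scale was used only to bound the penalty of the competitor in Step 4. By (S7), we now have $\|\widehat G_k\|_Q^{-2}\le\|W\|^2/d_K^2=O_p(K^\theta)$ for all $k\le K$. So the bounds on $\xi$, $\|\widehat A-\widetilde W\|_Q^2$ and $\|\widehat A\|^2$, and hence the remainders in Theorem 2, are multiplied by $K^\theta$. Since $K^\theta n^{-1/2}\asymp K^{-2\theta-2}=o(\rho_n)$, Theorem 1 is unchanged.

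*A continuous intercept for which the prediction rate fails.* For fixed $n$, $T$ maps $L^2[a,b]$ boundedly into the Sobolev space of order two, so it is compact on $L^2[a,b]$. The functions $f_j(t)=\cos(jt)$ tend weakly to zero. Hence $Tf_j\to0$ and $\|f_j-Tf_j\|_{L^2}^2\to(b-a)/2$.

It follows that $\rho_n^{-1/2}(I-T):C[a,b]\to L^2[a,b]$ has norm at least $\{(b-a)/(2\rho_n)\}^{1/2}$, which tends to infinity with $n$. The uniform boundedness principle gives a continuous $\mu$ with $\sup_n\beta_n^2/\rho_n=\infty$. By Theorem 1, $\mathcal P_n$ is not $O_p(\rho_n)$ for this $\mu$, for any $F$, $X$ and $\varepsilon$ satisfying Conditions 1 and 2.

## References

Adams, R. A. and Fournier, J. J. F. (2003). *Sobolev Spaces*. 2nd Edition. Academic Press.

Brogat-Motte, L., Rudi, A., Brouard, C., Rousu, J. and d'Alché-Buc, F. (2022). Vector-valued least-squares regression under output regularity assumptions. arXiv:2211.08958.

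Eckart, C. and Young, G. (1936). The approximation of one matrix by another of lower rank. *Psychometrika* **1**, 211–218.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics* **35**, 70–91.

Hsing, T. and Eubank, R. (2015). *Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators*. Wiley.

Izenman, A. J. (1975). Reduced-rank regression for the multivariate linear model. *Journal of Multivariate Analysis* **5**, 248–264.

Kostic, V. R., Novelli, P., Maurer, A., Ciliberto, C., Rosasco, L. and Pontil, M. (2022). Learning dynamical systems via Koopman operator regression in reproducing kernel Hilbert spaces. *Advances in Neural Information Processing Systems* **35**. arXiv:2205.14027.

Luo, R. and Qi, X. (2017). Function-on-function linear regression by signal compression. *Journal of the American Statistical Association* **112**, 690–705.

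McLean, M. W., Hooker, G., Staicu, A.-M., Scheipl, F. and Ruppert, D. (2014). Functional generalized additive models. *Journal of Computational and Graphical Statistics* **23**, 249–269.

Mukherjee, A. and Zhu, J. (2011). Reduced rank ridge regression and its kernel extensions. *Statistical Analysis and Data Mining* **4**, 612–622.

Müller, H.-G., Wu, Y. and Yao, F. (2013). Continuously additive models for nonlinear functional regression. *Biometrika* **100**, 607–622.

Qi, X. and Luo, R. (2019). Nonlinear function-on-function additive model with multiple predictor curves. *Statistica Sinica* **29**, 719–739.

Reimherr, M., Sriperumbudur, B. and Taoufik, B. (2018). Optimal prediction for additive function-on-function regression. *Electronic Journal of Statistics* **12**. arXiv:1708.03372.

Reiß, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. *The Annals of Statistics* **48**. arXiv:1609.03779.

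Scheipl, F., Staicu, A.-M. and Greven, S. (2015). Functional additive mixed models. *Journal of Computational and Graphical Statistics* **24**, 477–501.

Turri, G., Kostic, V., Novelli, P. and Pontil, M. (2023). A randomized algorithm to solve reduced rank operator regression. arXiv:2312.17348.

Wang, X. and Ruppert, D. (2015). Optimal prediction in an additive functional model. *Statistica Sinica* **25**. arXiv:1301.4954.
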